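\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\tr}{tr}

\title[Observability for singular many-body Schr\"odinger equations]
{Observability for singular many-body Schr\"odinger equations on tori and boxes, with application to controllability and inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 93B05, 93B07; Secondary: 35J10, 35J75, 35R30, 81V70}
\keywords{Many-body Schr\"odinger equation, Coulomb interaction, inverse square potential, observability, exact controllability}

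\begin{document}

\begin{abstract}
We prove that the Schr\"odinger equation for $N$ particles with Coulomb interactions, in a three-dimensional rectangular box or flat torus, is observable in any time from any nonempty open subset of the configuration space. The masses, charges and side lengths are arbitrary. More generally, we treat real, almost everywhere continuous potentials bounded by $C(1+\dist(x,S)^{-s})$, where $S$ is a finite union of subtori of codimension at least three, which may intersect. Every $s<3/2$ is allowed on any flat torus, and every $s<2$ on rational tori. The statement is false for $s>2$. At the critical exponent, we prove observability for cylindrical and many-body inverse square potentials when the particles move on the standard torus of dimension at least five and the coupling constants are small. Exact controllability and Lipschitz stability for an inverse source problem follow in all these cases.
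\end{abstract}

\maketitle

\section{Introduction and main results}

The potential energy of a system of charged particles becomes infinite when two of them meet. In the configuration space, such a potential is singular along a union of intersecting subspaces, and not at isolated points. We study whether the corresponding wave function can be stably observed, and exactly controlled, through an arbitrarily small region.

Let $X$ be a flat torus of dimension three or a rectangular box in $\R^3$, and write $|x-y|$ for the distance in $X$. Given masses $m_1,\dots,m_N>0$, we consider
\begin{equation}\label{eq:S}
\ii\partial_tu=Hu,\qquad H=-\sum_{j=1}^N\frac{1}{2m_j}\Delta_{x_j}+V(x_1,\dots,x_N)\qquad\text{on }X^N,
\end{equation}
with the Dirichlet condition if $X$ is a box. Potentials are real, and operators are defined by their quadratic forms. The main example is
\begin{equation}\label{eq:coulomb}
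V=\sum_{i<j}\frac{q_iq_j}{|x_i-x_j|}+\sum_{i=1}^N\sum_{l=1}^J\frac{q_iZ_l}{|x_i-a_l|},
\end{equation}
with real charges $q_i,Z_l$ and fixed nuclei $a_l\in\overline X$. We call $H$ \emph{observable from every open set} if, for every nonempty open subset $\omega$ of the configuration space and every $T>0$, there is $C>0$ such that
\begin{equation}\label{eq:obs}
\|u_0\|_{L^2}^2\le C\int_0^T\|e^{-\ii tH}u_0\|^2_{L^2(\omega)}\,dt\qquad\text{for all }u_0\in L^2.
\end{equation}

For the free equation, the geometric control condition implies \eqref{eq:obs}; see Lebeau \cite{Le}. Jaffard \cite{Ja} and Komornik \cite{Ko} showed that no condition on $\omega$ is needed in a box. On two-dimensional tori, this was extended to smooth potentials by Burq and Zworski \cite{BZw}, and to $L^2$ potentials by Bourgain, Burq and Zworski \cite{BBZ}. Bourgain \cite{Bo14} treated bounded potentials on $\T^3$. In every dimension, Anantharaman and Maci\`a \cite{AM} covered bounded potentials that are continuous almost everywhere. More recently, Burq and Zhu \cite{BZ} gave a criterion on the standard torus $\T^n$ that includes bounded functions of two variables, as well as certain measurable observation sets. For $n\ge3$ their criterion requires $V\in L^{n/2}$. A Coulomb interaction does not belong to $L^{3N/2}$ for any $N\ge2$.

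For an inverse square potential with one pole, exact controllability was proved under a multiplier condition on the control region by Vancostenoble and Zuazua \cite{VZ} and by Cazacu \cite{Ca}. See \cite{Ha} for recent results with one pole in the whole space. Our starting point is the paper of Chorfi \cite{Ch}. Following Imanuvilov and Yamamoto \cite{IY}, he obtained uniqueness and approximate controllability from an arbitrary open set, and noted that these extend to cylindrical and many-body inverse square potentials. Those results are qualitative. To our knowledge, \eqref{eq:obs} has not been proved from arbitrary open sets for singular many-body interactions in dimension three or higher. Some restriction on the domain is necessary for such a result, since it fails in a disk even for $V=0$.

Our first result covers all the systems \eqref{eq:S}--\eqref{eq:coulomb}.

\begin{theorem}\label{thm:N}
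Let $X$ be any flat three-dimensional torus or rectangular box. Let $V$ be continuous at almost every point of $X^N$, and assume that
\[
|V|\le C\Big(1+\sum_{i<j}|x_i-x_j|^{-s}+\sum_{i,l}|x_i-a_l|^{-s}\Big)
\]
for some $0<s<3/2$. Then the operator in \eqref{eq:S} is observable from every open set. If $X$ is a cube or a cubic torus and the ratios of the masses are rational, the same holds for every $0<s<2$.
\end{theorem}

In particular, the probability of finding the system in $\omega$ has a positive lower bound over all its stationary states. The estimate holds on the whole of $L^2(X^N)$, so it also applies to fermions and bosons.

Theorem \ref{thm:N} comes from a statement on a general flat torus $\T=\R^n/\Gamma$. Let $L=\{\xi:\xi\cdot\Gamma\subset2\pi\Z\}$ be the lattice of frequencies. We call $\T$ \emph{rational} if there is $c>0$ such that $\xi\cdot\xi'\in c\Z$ for all $\xi,\xi'\in L$. A \emph{subtorus} is a translate of a closed connected subgroup.

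\begin{theorem}\label{thm:gen}
Let $S\subset\T$ be a finite union of subtori of codimension at least $k\ge3$. Let $V$ be continuous at almost every point, with $|V|\le C(1+\dist(\cdot,S)^{-s})$ and $s>0$.
\begin{enumerate}
\item[(i)] If $s<2k/(k+1)$, then $-\Delta+V$ is observable from every open set.
\item[(ii)] If $\T$ is rational, the same holds for every $s<2$. In this case one may also add to $V$ finitely many real bounded measurable functions, each with Fourier support in a sublattice of rank at most three.
\end{enumerate}
\end{theorem}

The last assertion allows arbitrary bounded pair interactions between particles on $\T^3$. It thus extends the theorem of \cite{Bo14} to any number of particles. The next result concerns inverse square potentials.

\begin{theorem}\label{thm:crit}
Let $d\ge5$, $\T=(\R^d/2\pi\Z^d)^N$ and $a_1,\dots,a_J\in\R^d/2\pi\Z^d$. There is $\kappa=\kappa(d,N,J)>0$ such that
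\[
H=-\Delta-\sum_{i<j}\frac{\lambda_{ij}}{|x_i-x_j|^2}-\sum_{i,l}\frac{\lambda'_{il}}{|x_i-a_l|^2}+V_0
\]
is observable from every open set, whenever $|\lambda_{ij}|,|\lambda'_{il}|\le\kappa$ and $V_0$ is as in Theorem \ref{thm:gen}(ii). No smallness is required of $V_0$.
\end{theorem}

The exponent $2$ cannot be exceeded, even by the square of a logarithm.

\begin{proposition}\label{prop:sharp}
Let $S\subset\T$ be a subtorus of codimension $k\ge3$ and $d_S=\dist(\cdot,S)$. There is $V\in C^\infty(\T\setminus S)$ with $0\le V\le Cd_S^{-2}(\log d_S)^2$ such that \eqref{eq:obs} fails for $-\Delta+V$, for every $T>0$ and every $\omega$ with $\overline\omega\cap S=\varnothing$.
\end{proposition}

The proof reduces \eqref{eq:obs} to uniqueness statements of the kind considered in \cite{Ch}. Given a sequence of solutions violating \eqref{eq:obs}, we select a lattice of directions of maximal rank along which a part of the sequence has bounded momentum. This part converges to a density matrix on a quotient torus, which evolves with the averaged potential and is not observed. Such limits were introduced for bounded potentials in \cite{AM}, and the way we approximate the potential is close to \cite{BZ}. Related bounds for toral eigenfunctions appear in \cite{BGSZ}.

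Two points allow us to reach singular interactions. First, the mass near a collision set is controlled by counting lattice points in its normal directions only, whatever the total dimension. Second, we do not need to approximate the critical and the merely measurable terms uniformly on all solutions. Each of them either commutes with the limiting observables, or is tested only against waves with one bounded component of relative momentum. The second alternative removes one dimension from the count.

Section \ref{sec2} contains estimates for the stationary equation that are uniform in the energy. In Section \ref{sec3} we prove the results above and apply them to exact controllability and to an inverse source problem. Section \ref{sec4} describes the cases that we leave open.

\section{Uniform estimates for an elliptic equation with a singular potential}\label{sec2}

\subsection*{Notations}
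Tori carry their normalized measure. We write $\|\cdot\|$ for the $L^2$ norm or the operator norm, and $\langle\cdot,\cdot\rangle$ for the inner product, linear in its first argument. We set $e_\xi=e^{\ii\xi\cdot x}$, $D=-\ii\nabla$ and $\langle t\rangle=(1+t^2)^{1/2}$. The Fourier support of $v$ is $\spec v$. For $E,b\in\R$, let
\[
\|v\|_{E,b}^2=\sum_{\xi\in L}\langle|\xi|^2-E\rangle^{2b}|\hat v(\xi)|^2 .
\]
Constants implicit in $\lesssim$ never depend on $E$.

A sublattice $M\subset L$ is \emph{primitive} if $M=L\cap M_\R$, where $M_\R$ is its real span. We denote by $P_M$ the orthogonal projection onto $M_\R$. The set $G_M=\{x:e_\xi(x)=1\text{ for all }\xi\in M\}$ is a closed connected subgroup of codimension $\operatorname{rank}M$, and every closed connected subgroup has this form. Functions with spectrum in $M$ are identified with functions on the flat torus $\T_M=\T/G_M$. The average $f_M$ of $f$ along $G_M$ is obtained by keeping the Fourier modes in $M$.

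\subsection{Lattice points and mass near a subtorus}
We use the theorem of Andrews \cite{An}: a convex polytope in $\R^j$, $j\ge2$, with integer vertices and volume $v>0$ has at most $C_jv^{(j-1)/(j+1)}$ vertices. The two counting arguments below are classical.

\begin{lemma}\label{lem:count}
Let $B\subset\R^n$ be any ball of radius $\rho\ge1$.
\begin{enumerate}
\item[(i)] If $M$ has rank $k$, $\zeta\in L$ and $I$ is an interval of length one, then $B$ contains at most $C_M\rho^{k-2k/(k+1)}$ points $\xi\in\zeta+M$ with $|\xi|^2\in I$.
\item[(ii)] If $\T$ is rational and $\varepsilon>0$, any sphere in an affine subspace of dimension $j\ge2$ contains at most $C_{L,\varepsilon}\rho^{j-2+\varepsilon}$ points of $L\cap B$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\ell_0$ be the least length of a nonzero vector of $M$. After subdividing $I$, we may assume $|I|<\ell_0^2$. If one of the points were a convex combination $\xi=\sum t_i\xi_i$ of the others, we would have
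\[
\sum t_i|\xi_i|^2-|\xi|^2=\sum t_i|\xi_i-\xi|^2\ge\ell_0^2,
\]
which is impossible. So all the points are vertices of their convex hull. Let $j\le k$ be its dimension. If $j\le1$ there are at most two points. Otherwise, identify $M$ with $\Z^k$ and project the hull injectively onto $j$ coordinates. Andrews' theorem gives at most $C\rho^{j(j-1)/(j+1)}\le C\rho^{k(k-1)/(k+1)}$ vertices.

(ii) By scaling, assume that inner products in $L$ are integers. Consider first a circle containing three points $\xi_0,\xi_0+e,\xi_0+e'$ of $L\cap B$. The vector $f=|e|^2e'-(e\cdot e')e\in L$ is nonzero and orthogonal to $e$. A lattice point $\xi$ of the circle is determined by the integers $X=(\xi-\xi_0)\cdot e$ and $Y=(\xi-\xi_0)\cdot f$, which satisfy
\[
\frac{X^2}{|e|^2}+\frac{Y^2}{|f|^2}=X+\frac{|e'|^2-e\cdot e'}{f\cdot e'}\,Y.
\]
Complete the squares and clear denominators. This maps the points injectively to integer solutions of $X_1^2+qY_1^2=m$, with integers $q\ge1$ and $1\le m\le C\rho^C$. The field $\mathbb Q(\sqrt{-q})$ has at most six units, and its number of ideals of norm $m$ is at most the number of divisors of $m$. Hence there are $O(\rho^\varepsilon)$ solutions.

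For $j\ge3$, choose a vector $e$ in a fixed basis of $L$ such that $e\cdot\xi$ is not constant on the subspace. This function takes $O(\rho)$ values on $L\cap B$, and we apply induction to each slice.
\end{proof}

Let $S$ be a translate of $G_M$, with $M$ primitive of rank $k$, and let $d_S=\dist(\cdot,S)$. Choose a nonnegative Schwartz function $h$ on $M_\R$ with $h\ge1$ on the unit ball and with Fourier transform supported in the unit ball. For $0<r\le1$, periodizing and translating $h(\cdot/r)$ gives a majorant of $\mathbf 1_{\{d_S\le r\}}$. Its Fourier coefficients are $O(r^k)$ and are supported in $\{\ell\in M:|\ell|\le1/r\}$. Schur's test therefore yields
\begin{equation}\label{eq:schur}
\int_{d_S\le r}|v|^2\lesssim r^k\|v\|^2\sup_{\xi\in\spec v}\#\big\{\xi'\in\spec v\cap(\xi+M):|\xi'-\xi|\le1/r\big\}.
\end{equation}

\begin{lemma}\label{lem:mass}
Let $\Xi\subset L$ and $0<s<p$. Assume that, for every $\zeta\in L$ and every unit interval $I$, each ball of radius $\rho\ge1$ contains at most $C\rho^{k-p}$ points $\xi\in\Xi\cap(\zeta+M)$ with $|\xi|^2\in I$. Then there are $b<1/2$ and $c>0$ such that
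\begin{equation}\label{eq:mass}
\int_{d_S\le\delta}d_S^{-s}|v|^2\lesssim\delta^c\|v\|_{E,b}^2\qquad\text{if }\spec v\subset\Xi,\quad 0<\delta\le1.
\end{equation}
\end{lemma}

\begin{proof}
Choose $s/p<\vartheta<2b<1$. If $\spec v\subset\Xi\cap\{||\xi|^2-E|\le\gamma\}$ with $\gamma\ge1$, then \eqref{eq:schur} gives
\[
\int_{d_S\le r}|v|^2\lesssim\min(1,\gamma r^p)\|v\|^2\le(\gamma r^p)^\vartheta\|v\|^2.
\]
A dyadic decomposition in $\langle|\xi|^2-E\rangle$ gives $\int_{d_S\le r}|v|^2\lesssim r^{p\vartheta}\|v\|_{E,b}^2$ whenever $\spec v\subset\Xi$. Summing over dyadic $r$ proves \eqref{eq:mass} with $c=p\vartheta-s$.
\end{proof}

By Lemma \ref{lem:count}, \eqref{eq:mass} holds with $\Xi=L$ for $s<2k/(k+1)$, and for $s<2$ if $\T$ is rational and $k\ge2$. More is true when one component of the momentum is bounded.

\begin{lemma}\label{lem:slab}
Let $\T$ be rational, let $\Lambda,M$ be primitive sublattices that are not orthogonal, and let $R>0$. There are $b<1/2$ and $c>0$, independent of $\Lambda$ and $R$, such that the following hold when $\spec v\subset\{|P_\Lambda\xi|\le R\}$.
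\begin{enumerate}
\item[(i)] If $\operatorname{rank}M\ge3$, then \eqref{eq:mass} holds with $s=2$.
\item[(ii)] If $\operatorname{rank}M\le3$ and $U\in L^\infty$ has spectrum in $M$, then
\[
\int|U||v|^2\lesssim\big(\|U\|_{L^\infty}\|U\|_{L^2}\big)^{1/2}\|v\|_{E,b}^2.
\]
\end{enumerate}
The implicit constants may depend on $\Lambda$, $M$ and $R$.
\end{lemma}

\begin{proof}
Choose $\ell\in\Lambda$ not orthogonal to $M$. By rationality, $\ell\cdot\xi$ takes finitely many values on $L\cap\{|P_\Lambda\xi|\le R\}$. In each coset $\zeta+M$, the spectrum of $v$ thus lies in a bounded number of hyperplanes of $\zeta+M_\R$. By Lemma \ref{lem:count}(ii), Lemma \ref{lem:mass} applies with $p=5/2$. This proves (i).

For (ii), suppose first that $|\xi|^2$ is constant on $\spec v$. Different cosets of $M$ are orthogonal in $L^2(|U|dx)$. In each coset, the spectrum lies on a bounded number of circles. A nonzero vector is a difference of two points of a circle in at most two ways, so a function with spectrum on a circle satisfies $\|v\|_{L^4}\lesssim\|v\|$. This is Zygmund's argument \cite{Zy}. It follows that $\int|U||v|^2\lesssim\|U\|_{L^2}\|v\|^2$.

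If instead $||\xi|^2-E|\le\gamma$ on $\spec v$, with $\gamma\ge1$, then $|\xi|^2$ takes $O(\gamma)$ values. The factor $\|U\|_{L^2}$ is then replaced by
\[
\min(\|U\|_{L^\infty},\gamma\|U\|_{L^2})\le(\gamma\|U\|_{L^\infty}\|U\|_{L^2})^{1/2}.
\]
A dyadic sum gives the claim for any $b>1/4$.
\end{proof}

\subsection{The inverse square weight}
In this subsection $\T=(\R^d/2\pi\Z^d)^N$ and $d\ge5$. We index the differences $x_i-x_j$ and $x_i-a_l$ by $\alpha$, call them $y_\alpha$, and put $A_\alpha=|y_\alpha|^{-1}$. Let $\Pi_m$ be the projection onto the frequencies with $|\xi|^2=m$. For an operator $Y$, set
\[
[Y]=\sup_{m}\|Y\Pi_m\|.
\]
The next proposition is a periodic counterpart of the smoothness estimates of Kato \cite{Ka} and of Iorio and O'Carroll \cite{IO}. The distinction between disjoint and overlapping pairs comes from \cite{IO}, and the decomposition in time follows Keel and Tao \cite{KT}.

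\begin{proposition}\label{prop:res}
For all $\alpha,\beta$,
\[
[A_\alpha]\le C,\qquad \sup_{\operatorname{Im}z\ge1}\|A_\alpha(-\Delta-z)^{-1}A_\beta\|\le C,
\]
where $C$ depends only on $d$ and $N$.
\end{proposition}

Fix an even $\phi\in C_c^\infty((-2,2))$ with $0\le\phi\le1$, $\phi=1$ on $[-1,1]$ and $\sum_{m\in\Z}\phi(\cdot-3m)=1$. For a dyadic integer $\rho\ge2$, let
\[
W(t)=W_\rho(t)=\sup_x\Big|\sum_{\ell\in\Z}\phi(\ell/\rho)e^{\ii(x\ell-t\ell^2)}\Big|.
\]
We use Weyl's inequality in the form of \cite[Lemma 3.18]{Bo93}. If $p/q$ is a reduced fraction with $1\le q\le\rho$ and $|t/2\pi-p/q|\le1/(q\rho)$, then
\begin{equation}\label{eq:weyl}
W(t)\lesssim\frac{\rho}{\sqrt q\,\big(1+\rho|t/2\pi-p/q|^{1/2}\big)}.
\end{equation}
By Dirichlet's theorem, these arcs cover the line. For $e>2$, the integral of $W^e$ on one arc is $O(\rho^{e-2}q^{-e/2})$. Summing over the arcs gives
\begin{equation}\label{eq:Wint}
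\int_0^{2\pi}W^{9/2}\lesssim\rho^{5/2},\qquad
\int_{\tau/2}^{4\tau}W^d\lesssim\rho^{d-2}\big((\rho^2\tau)^{-3/2}+\tau^{3/2}\big)\quad(0<\tau\le1).
\end{equation}
For the second bound, it suffices to take $d=5$ because $W\lesssim\rho$. On the arc with $p=0$ we have $W\lesssim t^{-1/2}$. The other arcs meeting the interval satisfy $1\le p\lesssim\tau q$, and $\sum_{q\gtrsim1/\tau}\tau q^{-3/2}\lesssim\tau^{3/2}$.

\begin{lemma}\label{lem:weyl}
Let $c_0=1/26$.
\begin{enumerate}
\item[(i)] For $\rho\ge1$ and $\eta\in\Z^d$, let $\mathcal N(\rho,\eta)=\#\{\ell\in\Z^d:|\ell|\le\rho,\ |\ell|^2+\eta\cdot\ell=0\}$. Then
\[
\mathcal N(\rho,\eta)\lesssim\min(\rho,\langle\eta\rangle)^{d-2},\qquad
\mathcal N(\rho,\eta)\lesssim\rho^{d-2}\Big(\frac1\rho+\frac{\rho}{|\eta|}\Big)^{c_0}\quad\text{if }|\eta|\ge\rho.
\]
\item[(ii)] If $B,B'$ are balls of radius $r=1/\rho$ in $\R^d/2\pi\Z^d$, with $\rho\ge2$ dyadic, then $\|\mathbf 1_Be^{\ii t\Delta}\mathbf 1_{B'}\|\lesssim(rW_\rho(t))^d$.
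\end{enumerate}
\end{lemma}

\begin{proof}
(i) We may take $\rho\ge2$ dyadic. With $F_j(t)=\sum_\ell\phi(\ell/\rho)e^{-\ii t(\ell^2+\eta_j\ell)}$, we have
\[
\mathcal N(\rho,\eta)\le\frac1{2\pi}\int_0^{2\pi}\prod_{j=1}^d|F_j|\,dt\le\int_0^{2\pi}W^d\lesssim\rho^{d-2}.
\]
Every solution satisfies $|\ell|\le|\eta|$, so the first bound follows.

For the second, we may assume that $h=\rho^{-1}+\rho/|\eta|$ is small. Choose $j$ with $|\eta_j|\ge|\eta|/\sqrt d$. The frequencies of $F_j$ are then separated by at least $|\eta_j|/2$. The mean value inequality for separated frequencies \cite{MV} gives $\int_I|F_j|^2\lesssim(|I|+|\eta|^{-1})\rho$ for every interval $I$.

Let $0<\varepsilon<1$. By \eqref{eq:weyl}, the set $\{W>\varepsilon\rho\}\cap[0,2\pi]$ is covered by $O(\varepsilon^{-4})$ intervals of length $O(\varepsilon^{-2}\rho^{-2})$. By Cauchy--Schwarz, the integral of $|F_j|$ over this set is $O(\varepsilon^{-6}\rho^{-1}h^{1/2})$. On the complement we use $W^d\le(\varepsilon\rho)^{d-9/2}W^{9/2}$. Hence
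\[
\mathcal N(\rho,\eta)\lesssim\rho^{d-2}(\varepsilon^{1/2}+\varepsilon^{-6}h^{1/2}),
\]
and we take $\varepsilon=h^{1/13}$.

(ii) By taking tensor products, it suffices to consider one dimension. The function $\chi=\rho^{-1}\sum_{|\ell|\le\rho}e_\ell$ satisfies $\chi\ge1$ on $[-r,r]$ and $\|\chi\|^2\lesssim r$. The convolution kernel of $e^{\ii t\Delta}\phi(D/\rho-3m)$ is bounded by $W(t)$, as one sees by shifting $\ell$. Therefore
\[
\chi(\cdot-a)\,e^{\ii t\Delta}\phi(D/\rho-3m)\,\chi(\cdot-a')
\]
has Hilbert--Schmidt norm $O(rW(t))$. It acts from and into the frequencies $|\ell-3m\rho|\le3\rho$. These ranges have bounded overlap, so the sum over $m$ has operator norm $O(rW(t))$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:res}]
Let $M_\alpha\simeq\Z^d$ be the lattice of frequencies of the functions $e^{\ii\ell\cdot y_\alpha}$. Put $\eta_\alpha(\xi)=\xi_i-\xi_j$ if $y_\alpha=x_i-x_j$, and $\eta_\alpha(\xi)=2\xi_i$ if $y_\alpha=x_i-a_l$. Moving $\xi$ by the element $\ell$ of $M_\alpha$ preserves $|\xi|^2$ exactly when $|\ell|^2+\eta_\alpha(\xi)\cdot\ell=0$. In that case it also preserves $|\eta_\alpha|$.

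\emph{The first bound.} By orthogonality, it suffices to consider $v$ with spectrum in one sphere and one coset of $M_\alpha$. There $\mu=\langle\eta_\alpha\rangle$ is constant. By \eqref{eq:schur} and Lemma \ref{lem:weyl}(i), with sums over dyadic $r\le1$,
\[
\|A_\alpha v\|^2\lesssim\Big(1+\sum_{r\le2/\mu}(r\mu)^{d-2}+\sum_{r>2/\mu}\big(r+(r\mu)^{-1}\big)^{c_0}\Big)\|v\|^2\lesssim\|v\|^2.
\]

For the second bound we use
\[
R:=(-\Delta-z)^{-1}=\ii\int_0^\infty e^{\ii tz}e^{\ii t\Delta}\,dt.
\]
By Hardy's inequality, $A_\alpha RA_\beta$ is bounded for each $z$. It therefore suffices to test it on functions supported away from the singular sets.

\emph{Indices with no common particle.} Write $\Delta=\Delta'+\Delta''$, where $\Delta'$ acts on the particles in $y_\alpha$. Then
\[
\langle A_\alpha e^{\ii t\Delta}A_\beta f,g\rangle=\langle A_\alpha e^{\ii t\Delta'}f,A_\beta e^{-\ii t\Delta''}g\rangle .
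\]
Moreover $\|A_\alpha e^{\ii t\Delta'}f\|=\|A_\alpha e^{\ii t\Delta}f\|$, and the square of this quantity has mean at most $[A_\alpha]^2\|f\|^2$ over each period. The same holds for the other factor. Cauchy--Schwarz and $|e^{\ii tz}|\le e^{-t}$ give the result.

\emph{Indices with a common particle.} For dyadic $r<1$, let $Y_{\alpha,r}=r^{-1}\mathbf 1_{\{r/2<|y_\alpha|\le r\}}$, and let $Y_{\alpha,1}=\mathbf 1_{\{|y_\alpha|>1/2\}}$. Since $A_\alpha$ is comparable to $\sum_rY_{\alpha,r}$, we must bound $\sum_{r,r'}Y_{\alpha,r}RY_{\beta,r'}$. We treat $r'\le r$. The other terms are handled in the same way after taking adjoints.

Use a smooth dyadic partition of unity in $t$ to write $R=R_\infty+\sum_{\tau\le1}R_\tau$, where $R_\tau$ involves only $t\in[\tau/2,2\tau]$. Let $E=\operatorname{Re}z$. Two integrations by parts show that $R_\tau$ acts on the range of $\Pi_m$ as a scalar of size $O(\tau\langle\tau(m-E)\rangle^{-2})$, uniformly for $\operatorname{Im}z\ge1$. The sum of these sizes over $m$ is bounded. By Cauchy--Schwarz, $\|Y|R_\tau|^{1/2}\|\lesssim\min([Y],\tau^{1/2}\|Y\|)$, and so
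\begin{equation}\label{eq:block}
\|YR_\tau Y'^*\|\lesssim\min\big([Y],\tau^{1/2}\|Y\|\big)\,[Y'].
\end{equation}
The operator $R_\infty$ obeys the bounds for $\tau=1$. Thus $A_\alpha R_\infty A_\beta$ is uniformly bounded, and we can leave it aside.

For $\mu\ge1/r$, let $P_\mu$ be the projection onto $|\eta_\alpha|\le\mu$. Then
\begin{equation}\label{eq:gain}
[Y_{\alpha,r}(1-P_\mu)]^2\lesssim\big(r+(r\mu)^{-1}\big)^{c_0},\qquad [Y_{\beta,r'}P_\mu]^2\lesssim(r'\mu)^{d-2}.
\end{equation}
Both bounds follow from \eqref{eq:schur} and Lemma \ref{lem:weyl}(i), and are trivial for a radius equal to $1$. For the second, note that moving $\xi$ by the element $\ell$ of $M_\beta$ changes $\eta_\alpha$ by $\pm\ell$ or $\pm2\ell$, because of the common particle. So only $|\ell|\le2\mu$ has to be counted. Put $c_1=c_0/4$.

Consider first $r'<r^2$, and let $Z_r=\sum_{r'<r^2}Y_{\beta,r'}$. Then $[Z_r]\lesssim1$. For $\mu=r^{-3/2}$, \eqref{eq:gain} gives $[Y_{\alpha,r}(1-P_\mu)]+[Z_rP_\mu]\lesssim r^{c_1}$. Inserting $1=(1-P_\mu)+P_\mu$ and using \eqref{eq:block}, we obtain
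\[
\|Y_{\alpha,r}R_\tau Z_r\|\lesssim\min(r^{c_1},\tau^{1/2}/r).
\]
The sum over $\tau$ is $O(r^{c_1}\log(2/r))$, which is summable over $r$.

Now let $r^2\le r'\le r$, and set $q=r'/r\ge r$. The same argument with $\mu=(rr')^{-1/2}$ gives
\begin{equation}\label{eq:b1}
\|Y_{\alpha,r}R_\tau Y_{\beta,r'}\|\lesssim\min(q^{c_1},\tau^{1/2}/r).
\end{equation}
We claim that also
\begin{equation}\label{eq:b2}
\|Y_{\alpha,r}R_\tau Y_{\beta,r'}\|\lesssim q^{-1}\big((r^2/\tau)^{3/2}+\tau^{3/2}\big).
\end{equation}
This is trivial for $r=1$. For $r<1$, by \eqref{eq:Wint} it suffices to prove
\[
\|\mathbf 1_{\{|y_\alpha|\le r\}}e^{\ii t\Delta}\mathbf 1_{\{|y_\beta|\le r\}}\|\lesssim r^d\big(W_{1/r}(t)^d+W_{1/r}(2t)^d\big).
\]
If $y_\alpha=y_\beta=x_i-x_j$, then on each coset of $M_\alpha$ the propagator is $e^{2\ii t\Delta_y}$ composed with a translation and a phase. So Lemma \ref{lem:weyl}(ii) applies. Otherwise exactly one particle, say $i$, is shared. Each factor $e^{\ii t\Delta_{x_j}}$ with $j\ne i$ commutes with at least one of the two indicators, and can be removed without changing the norm. We then apply Lemma \ref{lem:weyl}(ii) in $x_i$, with the other variables fixed. This proves \eqref{eq:b2}.

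The sum over $\tau$ of the smaller of the bounds \eqref{eq:b1} and \eqref{eq:b2} is $O(q^{c_1}\log(2/q))$. The functions $Y_{\alpha,r}$ have disjoint supports, and so do the $Y_{\beta,r'}$. Schur's test in $r,r'$ completes the proof.
\end{proof}

\subsection{The perturbed equation}\label{ss:pert}
From now on, $H=-\Delta+V$ is as in Theorem \ref{thm:gen} or Theorem \ref{thm:crit}. Thus $V$ is a finite sum of terms of three types:
\begin{enumerate}
\item[(I)] the almost everywhere continuous term, bounded by $CY^2$, where $Y^2=1+\sum_jd_{S_j}^{-s}$ and the $S_j$ are the subtori forming $S$;
\item[(II)] bounded functions with spectrum in a primitive lattice of rank at most three;
\item[(III)] inverse square terms, whose sum is bounded by $\kappa A^2$, where $A^2=\sum_\alpha A_\alpha^2$.
\end{enumerate}
Types (II) and (III) occur only on rational tori. In Theorem \ref{thm:gen} we put $A=0$. Let $w=Y^2+A^2$. This function is continuous with values in $[1,\infty]$, and Hardy's inequality gives $\int w|u|^2\lesssim\|u\|_{H^1}^2$.

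We fix $\kappa$ so small that $\kappa A^2$ has form bound at most $1/2$ relative to $-\Delta$, and that $\kappa\|A(-\Delta-z)^{-1}A\|\le1/2$ for $\operatorname{Im}z\ge1$. This is possible by Proposition \ref{prop:res}. Since $Y^2$ has form bound zero, $H$ is bounded below with form domain $H^1(\T)$. We also fix $b\in(0,1/2)$ so close to $1/2$ that Lemma \ref{lem:slab} applies and \eqref{eq:mass} holds for each $S_j$ with $\Xi=L$.

\begin{proposition}\label{prop:apriori}
For all $E\in\R$ and $u\in D(H)$,
\[
\|w^{1/2}u\|+\|u\|_{E,b}\lesssim\|u\|+\|(H-E)u\|.
\]
\end{proposition}

\begin{proof}
Choose $b'\in(1/2,1-b)$. We have $\|Yv\|\lesssim\|v\|_{E,b}$ by Lemma \ref{lem:mass}, and $\|Av\|\lesssim\|v\|_{E,b'}$ because $[A]<\infty$. Let $z=E+\ii\gamma$ and $R=(-\Delta-z)^{-1}$. Since $b+b'<1$, the norms of $YRY$, $YRA$ and $ARY$ tend to zero as $\gamma\to\infty$, uniformly in $E$. With $f=(H-z)u$, the identity $u=R(f-Vu)$ gives
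\[
\|Yu\|+\|Au\|\le C\|f\|+\tfrac12\|Au\|+o(1)\big(\|Yu\|+\|Au\|\big).
\]
All the terms are finite because $u\in H^1$. Fixing $\gamma$ large, we obtain the bound on $\|w^{1/2}u\|$. By duality, $\|Vu\|_{E,-b'}\lesssim\|w^{1/2}u\|$. The equation then bounds $\|u\|_{E,1-b'}$, and $1-b'>b$.
\end{proof}

\section{Observability for the singular Schr\"odinger equation}\label{sec3}

\subsection{Uniqueness for the averaged equations}
For a primitive lattice $\Lambda$ and $\theta\in\Lambda_\R$, consider
\[
H_\theta=|D+\theta|^2+V_\Lambda\qquad\text{on }\mathfrak h=L^2(\T_\Lambda).
\]
If $\spec v\subset\Lambda$, then $\int f_\Lambda|v|^2=\int f|v|^2$. Hence $w_\Lambda$ and $V_\Lambda$ inherit the form bounds of $w$ and $V$. It follows that $H_\theta$ is bounded below, has form domain $H^1(\T_\Lambda)$ and has compact resolvent. The resolvent is continuous in $\theta$ as an operator from $\mathfrak h$ to $H^1$. If $\Lambda=\{0\}$, then $\T_\Lambda$ is a point and $\mathfrak h=\mathbb C$.

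As in \cite[Section 2]{Ch}, uniqueness is proved by going around the singular set. We must check that averaging does not create a singular hypersurface.

\begin{proposition}\label{prop:uc}
Let $\omega'\subset\T_\Lambda$ be nonempty and open. If $e^{-\ii tH_\theta}v=0$ on $(0,T)\times\omega'$, then $v=0$.
\end{proposition}

\begin{proof}
We may assume $\Lambda\ne\{0\}$. Up to a constant factor, each singular term of $w$ has the form $d_{S'}^{-s'}$, where $S'$ is a translate of $G_M$, $k=\operatorname{rank}M$ and $s'<k-1$. Let $j=\operatorname{rank}(M\cap\Lambda)$.

If $j\ge2$, the average of this term is locally bounded outside the image of $S'$ in $\T_\Lambda$, which is a subtorus of codimension $j$. If $j\le1$, the image of $G_\Lambda$ in $\T_M$ has dimension $k-j>s'$. Its Haar measure gives mass $O(r^{k-j})$ to every ball of radius $r$, so the average is bounded everywhere. Consequently $V_\Lambda$ is locally bounded on a connected open set $O$ of full measure.

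The function $t\mapsto\mathbf 1_{\omega'}e^{-\ii tH_\theta}v$ is holomorphic for $\operatorname{Im}t<0$ and continuous up to the real axis. It vanishes on an interval, hence for all real $t$. Taking time averages against $e^{\ii t\lambda}$ shows that the projection of $v$ onto each eigenspace vanishes on $\omega'$. Weak unique continuation for the Laplacian with locally bounded lower order terms (see \cite[Chapter 5]{LLR}) shows that each projection vanishes on $O$. Thus $v=0$.
\end{proof}

\subsection{Proof of the observability inequalities}

\begin{proof}[Proof of Theorems \ref{thm:gen} and \ref{thm:crit}]
Suppose that \eqref{eq:obs} fails for some $\omega$ in time $2T$. In this proof $n$ is the index of a sequence.

\smallskip
\emph{Step 1: localization in energy.}
Choose unit vectors $v_n$ and positive numbers $\varepsilon_n\to0$ with $\int_0^{2T}\|e^{-\ii tH}v_n\|_{L^2(\omega)}^2dt\le\varepsilon_n$. Fix $\chi\in C_c^\infty(0,T)$ with $2\pi\int|\chi|^2=1$, and set
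\[
v_n^E=\int\chi(t)e^{\ii tE}e^{-\ii tH}v_n\,dt.
\]
Plancherel's theorem gives $\int\|v_n^E\|^2dE=1$ and
\[
\int_\R\Big(\|(H-E)v_n^E\|^2+\frac1{\varepsilon_n}\int_0^T\|e^{-\ii tH}v_n^E\|^2_{L^2(\omega)}dt\Big)dE\le2\pi\int|\chi'|^2+1=:C_1.
\]
For some $E=E_n$, the integrand is therefore strictly less than $(C_1+1)\|v_n^E\|^2$. Let
\[
u_n(t)=e^{-\ii t(H-E_n)}v_n^{E_n}/\|v_n^{E_n}\|.
\]
These functions are uniformly Lipschitz from $[0,T]$ to $L^2$. By Proposition \ref{prop:apriori},
\begin{equation}\label{eq:un}
\|u_n(t)\|=1,\quad\|w^{1/2}u_n(t)\|+\|u_n(t)\|_{E_n,b}\le C,\quad\int_0^T\|u_n(t)\|^2_{L^2(\omega)}dt\to0 .
\end{equation}

\smallskip
\emph{Step 2: choice of a lattice.}
Call a primitive lattice $\Lambda$ \emph{charged} if, for some $R$,
\[
\limsup_{n\to\infty}\sup_{t\in[0,T]}\|\mathbf 1_{\{|P_\Lambda D|\le R\}}u_n(t)\|>0 .
\]
The lattice $\{0\}$ is charged. Fix a charged $\Lambda$ of maximal rank. After passing to a subsequence, the Lipschitz bound provides $t_0\in[0,T]$ and $R_0$ such that
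\begin{equation}\label{eq:charged}
\liminf_{n\to\infty}\|\mathbf 1_{\{|P_\Lambda D|\le R_0\}}u_n(t_0)\|>0.
\end{equation}
Let $g,g'$ be bounded functions on $L$, with $g$ supported in some set $\{|P_\Lambda\xi|\le R\}$. We claim that, for each $t\in[0,T]$,
\begin{equation}\label{eq:nonres}
\langle(f-f_\Lambda)g(D)u_n(t),g'(D)u_n(t)\rangle\to0\qquad\text{for every }f\in C(\T).
\end{equation}
By density, it suffices to take $f=e_\ell$ with $\ell\notin\Lambda$. By \eqref{eq:un}, restricting both copies of $u_n$ to $||\xi|^2-E_n|\le K$ causes an error $O(K^{-b})$. The remaining frequencies $\xi$ of the first copy satisfy
\[
|P_\Lambda\xi|\le R,\qquad\big|2\ell\cdot\xi+|\ell|^2\big|\le2K.
\]
So $P_{\Lambda'}\xi$ is bounded, where $\Lambda'=L\cap(\Lambda_\R+\R\ell)$. This lattice has larger rank than $\Lambda$, so it is not charged. Letting $n\to\infty$ and then $K\to\infty$ proves \eqref{eq:nonres}.

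\smallskip
\emph{Step 3: the limiting density matrices.}
Let $F$ be a half-open fundamental parallelepiped of $\Lambda$ in $\Lambda_\R$. Each coset of $\Lambda$ in $L$ has exactly one representative $\zeta$ with $\theta_\zeta:=P_\Lambda\zeta\in F$. We write $u=\sum_\zeta e_\zeta u_\zeta$ with $u_\zeta\in\mathfrak h$. For $\varphi,\psi\in C(\overline F;\mathfrak h)$, define
\[
Q_n(t;\varphi,\psi)=\sum_\zeta\langle\varphi(\theta_\zeta),u_{n,\zeta}(t)\rangle\,\langle u_{n,\zeta}(t),\psi(\theta_\zeta)\rangle .
\]
These forms are uniformly bounded and uniformly Lipschitz in $t$. By separability, along a subsequence they converge for all $t,\varphi,\psi$ to forms $Q(t;\varphi,\psi)$, which are continuous in $t$.

The functionals $f\mapsto Q(t;fe_\ell,e_{\ell'})$, for $\ell,\ell'\in\Lambda$, form a positive semidefinite matrix of measures on $\overline F$. Its trace $\nu_t$ has mass at most one. Taking densities with respect to $\nu_t$ gives
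\[
Q(t;\varphi,\psi)=\int_{\overline F}\langle \mathcal M_t(\theta)\varphi(\theta),\psi(\theta)\rangle\,d\nu_t(\theta),
\]
where $\mathcal M_t(\theta)$ is a nonnegative operator of trace one. Only finitely many $\ell\in\Lambda$ contribute to \eqref{eq:charged}, so $Q(t_0)\ne0$.

We next show that
\begin{equation}\label{eq:lsc}
\int\tr(f_\Lambda \mathcal M_t)\,d\nu_t\le\liminf_{n\to\infty}\int f|u_n(t)|^2\qquad\text{for }0\le f\in C(\T).
\end{equation}
Take $g\in C_c^\infty(\Lambda_\R)$ with $0\le g\le1$ and $g(0)=1$, and let $g_R=g(P_\Lambda D/R)$. On the component $u_\zeta$, this operator acts as $g_{R,\theta_\zeta}$, where $g_{R,\theta}=g((D+\theta)/R)$ is a finite matrix depending continuously on $\theta$. By \eqref{eq:nonres},
\[
\|f^{1/2}g_Ru_n(t)\|^2\longrightarrow\int\tr(g_{R,\theta}f_\Lambda g_{R,\theta}\mathcal M_t)\,d\nu_t.
\]
On the other hand, $\|f^{1/2}g_Ru_n\|\le\|f^{1/2}u_n\|+\|f^{1/2}g_R-g_Rf^{1/2}\|$. The last norm tends to zero as $R\to\infty$, as one sees by approximating $f^{1/2}$ uniformly by trigonometric polynomials. This proves \eqref{eq:lsc}.

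Fix a nonzero continuous function $h$ with $0\le h\le\mathbf 1_\omega$. Apply \eqref{eq:lsc} to $h$, and to $\min(w,j)$ with $j\to\infty$. Together with \eqref{eq:un} and Fatou's lemma, this gives
\begin{equation}\label{eq:two}
\int\tr(h_\Lambda \mathcal M_t)\,d\nu_t=0\ \text{ for a.e. }t,\qquad\int\tr(w_\Lambda \mathcal M_t)\,d\nu_t\le C\ \text{ for all }t.
\end{equation}
Let $\mathcal Y=L^2(\T_\Lambda,w_\Lambda^{-1}dx)$. Then $\mathfrak h\subset\mathcal Y\subset H^{-1}(\T_\Lambda)$ continuously, and the first inclusion is dense. Diagonalize $\mathcal M_t(\theta)$ and use $|\langle\varphi,v\rangle|\le\|\varphi\|_{\mathcal Y}\|w_\Lambda^{1/2}v\|$. The second bound in \eqref{eq:two} then shows that $Q(t)$ extends to $C(\overline F;\mathcal Y)$, with a bound independent of $t$. For fixed arguments, the extension is still continuous in $t$.

\smallskip
\emph{Step 4: the limiting equation.}
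Let $\varphi=f_1(\theta)e_\ell$ and $\psi=f_2(\theta)e_{\ell'}$, with $f_1,f_2\in C(\overline F)$ and $\ell,\ell'\in\Lambda$. We prove that
\begin{equation}\label{eq:vN}
Q(t;\varphi,\psi)-Q(0;\varphi,\psi)=\ii\int_0^t\big(Q(t';H_\theta\varphi,\psi)-Q(t';\varphi,H_\theta\psi)\big)\,dt'.
\end{equation}
We have $Q_n(t;\varphi,\psi)=\langle Bu_n(t),u_n(t)\rangle$, where
\[
B=e_{\ell-\ell'}\,g(D),\qquad g(\xi)=(f_1\overline{f_2}\mathbf 1_F)(P_\Lambda\xi-\ell').
\]
The adjoint $B^*$ has the same form, and both operators preserve $H^1$. On each coset, $|\zeta+\ell''|^2-|\theta_\zeta+\ell''|^2$ is independent of $\ell''\in\Lambda$. Therefore
\[
\frac{d}{dt}Q_n(t;\varphi,\psi)=\ii\big(Q_n(t;|D+\theta|^2\varphi,\psi)-Q_n(t;\varphi,|D+\theta|^2\psi)+c_n(V)\big),
\]
where, for a real potential $U$,
\[
c_n(U)=\int U\big(Bu_n\,\overline{u_n}-u_n\,\overline{B^*u_n}\big).
\]
The left side and the first two terms on the right are uniformly bounded, so $c_n(V)$ is too. By dominated convergence, it suffices to show for fixed $t$ and each term $U$ of $V$ that
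\begin{equation}\label{eq:cn}
c_n(U)\longrightarrow c(U):=Q(t;U_\Lambda\varphi,\psi)-Q(t;\varphi,U_\Lambda\psi).
\end{equation}

For continuous $U$, this follows from \eqref{eq:nonres}. If $|U|\le C'w$, then \eqref{eq:un} and the inequality $|U_\Lambda|^2/w_\Lambda\le C'|U|_\Lambda$ give
\begin{equation}\label{eq:err}
|c_n(U)|^2\lesssim\int|U|\big(|Bu_n|^2+|B^*u_n|^2\big),\qquad|c(U)|^2\lesssim\|U\|_{L^1},
\end{equation}
with constants depending on $C'$. Here $|Bu_n|=|\tilde u_n|$, where $\tilde u_n=g(D)u_n$ has three properties:
\begin{itemize}
\item $\|\tilde u_n\|_{E_n,b}\le C$;
\item its spectrum lies in a fixed set $\{|P_\Lambda\xi|\le R\}$;
\item it has at most one frequency in each coset of $\Lambda$.
\end{itemize}
The same holds for $B^*u_n$. We now distinguish three cases.

\emph{(a) $U$ is of type (II) or (III), and its lattice $M$ is orthogonal to $\Lambda$.} Then $U$ and its truncations commute with $B$, so $c_n(U)=0$. Also $U_\Lambda$ is constant, so $c(U)=0$.

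\emph{(b) $U$ is of type (II), and $M$ is not orthogonal to $\Lambda$.} Mollification gives continuous functions $U_j$ with spectrum in $M$, bounded by $\|U\|_{L^\infty}$ and converging to $U$ in $L^2$. By Lemma \ref{lem:slab}(ii) and \eqref{eq:err}, both $c_n(U-U_j)$ and $c(U-U_j)$ tend to zero as $j\to\infty$, uniformly in $n$. This gives \eqref{eq:cn}.

\emph{(c) $U$ is of type (I), or of type (III) with $M$ not orthogonal to $\Lambda$.} Using a continuous cutoff, write $U=U^{\mathrm s}+U^{\mathrm r}$. Here $U^{\mathrm s}$ is supported within distance $\delta$ of the singular set of $U$, and $U^{\mathrm r}$ is bounded and continuous almost everywhere. Apply \eqref{eq:err} together with Lemma \ref{lem:mass} for type (I), or Lemma \ref{lem:slab}(i) for type (III). It follows that $c_n(U^{\mathrm s})$ and $c(U^{\mathrm s})$ tend to zero with $\delta$, uniformly in $n$.

The function $U^{\mathrm r}$ is Riemann integrable. So there are uniformly bounded continuous functions $U_j$ and $h_j$ with $|U^{\mathrm r}-U_j|\le h_j$ and $\int h_j\to0$. By \eqref{eq:nonres} and the third property of $\tilde u_n$,
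\[
\int h_j|\tilde u_n|^2=\int(h_j)_\Lambda|\tilde u_n|^2+o(1)=\|\tilde u_n\|^2\int h_j+o(1)\qquad(n\to\infty).
\]
Thus \eqref{eq:err} gives \eqref{eq:cn} for $U^{\mathrm r}$. Letting $\delta\to0$ gives it for $U$, and \eqref{eq:vN} is proved.

\smallskip
\emph{Step 5: conclusion.}
Let $\mathcal D=(1-\Delta)^{-1}\mathcal Y\subset H^1(\T_\Lambda)$, with norm $\|(1-\Delta)\varphi\|_{\mathcal Y}$. Trigonometric polynomials are dense in $\mathcal Y$, hence in $\mathcal D$. Multiplication by $V_\Lambda$ is bounded from $H^1$ to $\mathcal Y$. Therefore $H_\theta:\mathcal D\to\mathcal Y$ is bounded and continuous in $\theta$, and \eqref{eq:vN} extends by density to all $\varphi,\psi\in C(\overline F;\mathcal D)$. The identity
\[
1-\Delta=H_\theta+1-2\theta\cdot D-|\theta|^2-V_\Lambda
\]
also shows that $(H_\theta+K)^{-1}:\mathfrak h\to\mathcal D$ is bounded and continuous in $\theta$ for large $K$.

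Given $\varphi,\psi\in C(\overline F;\mathfrak h)$, set $\varphi_K(t)=e^{-\ii tH_\theta}K(H_\theta+K)^{-1}\varphi$, and define $\psi_K(t)$ likewise. These functions take values in $C(\overline F;\mathcal D)$ and are differentiable in $t$ in $C(\overline F;\mathfrak h)$. By \eqref{eq:vN} and the product rule, $Q(t;\varphi_K(t),\psi_K(t))$ is constant. Letting $K\to\infty$, we obtain
\begin{equation}\label{eq:prop}
Q(t;\varphi,\psi)=Q(0;e^{\ii tH_\theta}\varphi,e^{\ii tH_\theta}\psi)\qquad\text{for all }\varphi,\psi\in C(\overline F;\mathfrak h).
\end{equation}
Take $\varphi=\psi=h_\Lambda^{1/2}e_\ell$ and sum over $\ell\in\Lambda$. By \eqref{eq:two},
\[
\int_{\overline F}\int_0^T\tr\big(h_\Lambda e^{-\ii tH_\theta}\mathcal M_0(\theta)e^{\ii tH_\theta}\big)\,dt\,d\nu_0(\theta)=0.
\]
Apply Proposition \ref{prop:uc}, with $\omega'=\{h_\Lambda>0\}$, to an eigenvector of $\mathcal M_0(\theta)$ with positive eigenvalue. It shows that the inner integral is positive for $\nu_0$-almost every $\theta$. Hence $\nu_0=0$, and \eqref{eq:prop} gives $Q(t_0)=0$. This contradicts Step 3.
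\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:N}]
Suppose first that $X$ is a torus. The change of variables $x_j\mapsto\sqrt{2m_j}\,x_j$ turns the kinetic term into $-\Delta$ on a flat torus. This torus is rational if $X$ is cubic and the mass ratios are rational. The sets $\{x_i=x_j\}$ and $\{x_i=a_l\}$ are subtori of codimension three. The distances to them are comparable to $|x_i-x_j|$ and $|x_i-a_l|$. So Theorem \ref{thm:gen} applies with $k=3$.

If $X=\prod_{p=1}^3(0,L_p)$, let $\widetilde X=\prod_p\R/2L_p\Z$, and let $\pi:\widetilde X\to\overline X$ be the folding map. Extend $V$ evenly and $u$ oddly in each of the $3N$ coordinates. This identifies the Dirichlet operator with the restriction of the periodic operator to odd functions. We have $|\pi(x)-\pi(y)|=\min_\sigma\dist(x,\sigma y)$, where $\sigma$ runs over the eight changes of sign. The extended potential thus satisfies the required bound with respect to the subtori $\{x_i=\sigma x_j\}$ and $\{x_i=\sigma a_l\}$, all of codimension three. We conclude as before.
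\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Use normal coordinates $y\in\R^k$ near $S$. For large $j$, let $r_j=10^{-j}$ and $K_j=24\log(1/r_j)$, and choose $y_j$ with $|y_j|=4r_j$. Let $0\le\chi\le1$ be smooth, supported in the unit ball and equal to one for $|y|\le1/2$. Set
\[
V=\sum_j\chi\Big(\frac{y-y_j}{2r_j}\Big)\frac{K_j^2|y-y_j|^2}{r_j^4},\qquad
u_j=\chi\Big(\frac{y-y_j}{r_j}\Big)\exp\Big(-\frac{K_j|y-y_j|^2}{2r_j^2}\Big).
\]
The terms of $V$ have disjoint supports, and $V$ satisfies the stated bound. On the support of $u_j$, the Gaussian is an eigenfunction with eigenvalue $E_j=kK_j/r_j^2$. Only derivatives of the cutoff contribute to $(H-E_j)u_j$, so
\[
\frac{\|(H-E_j)u_j\|}{\|u_j\|}\lesssim K_j^{1+k/4}r_j^{-2}e^{-K_j/8}=K_j^{1+k/4}r_j\longrightarrow0 .
\]
Hence $\|e^{-\ii tH}u_j-e^{-\ii tE_j}u_j\|=o(\|u_j\|)$ uniformly on $[0,T]$. Since $u_j=0$ on $\omega$ for large $j$, \eqref{eq:obs} fails.
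\end{proof}

\subsection{Exact controllability}
In the last two subsections, $H$ is any operator covered by Theorems \ref{thm:N}, \ref{thm:gen} or \ref{thm:crit}, the set $\omega$ is nonempty and open, and $T>0$.

\begin{theorem}
For all $u_0,u_d\in L^2$ there is $h\in L^2((0,T)\times\omega)$ such that the solution of
\[
\ii\partial_tu=Hu+\mathbf 1_\omega h,\qquad u(0)=u_0,
\]
satisfies $u(T)=u_d$. Moreover $\|h\|\le C(\|u_0\|+\|u_d\|)$, with $C$ independent of the data.
\end{theorem}

\begin{proof}
We use the standard duality argument. By \eqref{eq:obs}, the bounded operator $G=\int_0^Te^{\ii tH}\mathbf 1_\omega e^{-\ii tH}dt$ is coercive. Take
\[
h(t)=\ii\,\mathbf 1_\omega e^{-\ii tH}G^{-1}(e^{\ii TH}u_d-u_0).
\]
Duhamel's formula gives $e^{\ii TH}u(T)=u_0-\ii\int_0^Te^{\ii tH}h(t)\,dt=e^{\ii TH}u_d$.
\end{proof}

\subsection{Stability for an inverse source problem}
For the operators considered here, the uniqueness for the inverse source problem of \cite{IY,Ch} improves to Lipschitz stability. The passage from observability to stability is due to Yamamoto \cite{Ya}.

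\begin{theorem}
Let $\varrho\in C^1[0,T]$ with $\varrho(0)\ne0$. There is $C>0$ such that, for every $f\in L^2$, the solution of $\ii\partial_tu=Hu+\varrho(t)f$, $u(0)=0$, satisfies
\[
C^{-1}\|f\|\le\|\partial_tu\|_{L^2((0,T)\times\omega)}\le C\|f\|.
\]
\end{theorem}

\begin{proof}
Let $v(t)=e^{-\ii tH}f$. Then $u(t)=-\ii\int_0^t\varrho(t-t')v(t')\,dt'$, and so
\[
\ii\partial_tu(t)=\varrho(0)v(t)+\int_0^t\varrho'(t-t')v(t')\,dt'.
\]
The Volterra operator on the right is an isomorphism of $L^2(0,T;L^2(\omega))$. The result follows from \eqref{eq:obs} and the conservation of $\|v(t)\|$.
\end{proof}

\section{Conclusion}\label{sec4}
In three-dimensional boxes and flat tori, Coulomb systems with any number of particles are observable and exactly controllable from every open set. On rational tori, within the class of potentials bounded by a power of the distance to subtori of codimension at least three, the threshold exponent is $2$.

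At the threshold, our result is partial. Theorem \ref{thm:crit} requires $d\ge5$, periodic conditions and small coupling constants. It does not cover the whole range $d\ge3$, with couplings up to the Hardy constant, in which \cite{Ch} states uniqueness. The dimension enters only through Proposition \ref{prop:res}, which is false for $d=3,4$. Indeed, testing with the sum of all exponentials of frequency $|\xi|^2=m$ shows that $[\,|y|^{-1}]^2\gtrsim r_d(m)/m^{d/2-1}$, where $r_d(m)$ is the number of representations of $m$ as a sum of $d$ squares. This ratio is unbounded for $d=3,4$. We do not know whether observability itself holds for many-body inverse square interactions in these dimensions. The range $2k/(k+1)\le s<2$ on irrational tori also remains to be treated.

\end{document}
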